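# Worst-Case Productivity, Foresight, and the Optimality of Competitive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and Mitra showed that in the deterministic Leontief growth model with a limiting primary factor, competitive programs are optimal without any transversality condition. We ask how much this depends on knowing the future. Let the input coefficients follow an irreducible finite Markov chain. With discounting, and a concave nondecreasing utility satisfying an Inada condition, all competitive programs are optimal if and only if the technology is productive in the worst case. This criterion is a system of linear inequalities involving neither preferences nor the sizes of the probabilities. In the same setting, if independent shocks are announced in advance, some finite amount of notice restores the result exactly when the joint spectral radius of the input matrices is below one, and we give a sharp bound on the notice required. With strictly concave utility, worst-case productivity also suffices without discounting. If utility is strictly concave and the worst case is strictly unproductive, the discounted model has continuous, time-invariant competitive policies that are not optimal.

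*Keywords:* competitive programs, transversality condition, stochastic Leontief model, foresight, joint spectral radius.

*JEL classification:* C61, D90, O41.

## 1 Introduction

A price system can guide an economy through any finite number of periods. Over an infinite horizon something more is usually needed, as Malinvaud (1953) made clear. Period-by-period maximization of profit and utility must be supplemented by a transversality condition, which no short-lived agent can check. Under uncertainty the supplement concerns the expected value of the capital stock (Zilcha, 1976).

Dasgupta and Mitra (1999a) found an exception. If production follows a productive Leontief matrix, and every process uses a primary factor in fixed supply, then every competitive program is optimal. Their companion paper (1999b) traces this to a reachability property shared by other technologies. In the Leontief model the mechanism is that output far in the future requires almost no input today. This argument presumes that one knows today which inputs that output will require. How much must agents know about the future for the theorem to hold?

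We let the technology follow a finite Markov chain. The answer is governed by one number $\rho$, the growth factor of the inputs that must be held to guarantee an output ever further ahead. With discounting, and a concave nondecreasing utility satisfying an Inada condition, there is a dichotomy (Theorems 1 and 2).

- If $\rho<1$, every competitive program is optimal.
- If $\rho\ge1$, then from every strictly positive initial stock the welfare levels of competitive programs cover a nondegenerate interval.

The condition $\rho<1$ is stronger than productivity along every sequence of shocks. The reason is that stocks must cover all the futures not yet ruled out, and different futures call for different goods. Suppose there are $n$ goods, and independent shocks are announced $k$ periods ahead. Let $\hat\rho$ be the joint spectral radius of the input matrices. In the setting of the dichotomy, no finite $k$ is enough if $\hat\rho\ge1$, and $k$ is enough if $n\hat\rho^{\,k+1}<1$ (Theorem 4). For every $n$ there are technologies for which the last inequality is also necessary.

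Two further results concern strictly concave utility. First, $\rho<1$ is sufficient without discounting, and no Inada condition is needed (Theorem 3). The deterministic special case settles a point left open in footnote 8 of Dasgupta and Mitra (1999a). Second, in the setting of the dichotomy, $\rho>1$ gives rise to non-optimal competitive *policies* that are time-invariant and have a continuous consumption function. For strictly positive input matrices, such policies exist only if $\rho>1$ (Theorem 5).

The closest earlier work under uncertainty concerns policies in one-sector models. Mitra and Roy (2017) prove that a continuous interior Ramsey–Euler policy is optimal in the canonical model, where small investments are productive under every shock. Mitra and Roy (2020) show that this may fail when the technology is unproductive, and give sufficient conditions in terms of the propensity to consume. Our results give exact conditions on the technology, allow any number of goods, and cover all history-dependent programs. The dependence on foresight has no one-good counterpart. The numbers that measure it already occur in numerical analysis, as the approximations to the joint spectral radius studied by Gaubert and Stott (2020).

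Section 2 sets out the model. Section 3 states the results and explains them informally. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

There are $n$ produced goods and one unit of labor per period. We write $x\gg y$ for strict inequality in every coordinate, $e=(1,\dots,1)$, and $\|\cdot\|$ for the sum norm. Maxima of vectors are taken coordinatewise.

*Assumption 1:* The state $s_t$ is an irreducible Markov chain on a finite set $S$, with transition probabilities $\pi(s,s')$.

We write $s\to s'$ if $\pi(s,s')>0$, and $\pi_0$ for the least positive transition probability.

*Assumption 2:* For each $s$ there are an $n\times n$ matrix $A(s)\ge0$ and a vector $b(s)\gg0$ such that the technology set is
$$\Omega(s)=\{(x,y)\in\mathbf R^n_+\times\mathbf R^n_+ : A(s)y\le x,\ b(s)y\le1\}.$$

*Assumption 3:* $u:\mathbf R^n_+\to\mathbf R$ is continuous, $u(0)=0$, and $0<\delta\le1$.

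These three assumptions are maintained throughout. The next two are used only where stated. Both hold for $u(c)=\sum_i\sqrt{c_i}$.

*Assumption 4:* $u$ is concave and nondecreasing. If $c$ has a zero coordinate and $c'\gg0$, then $[u((1-\varepsilon)c+\varepsilon c')-u(c)]/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

*Assumption 5:* $u$ is strictly concave.

Inputs are set aside at date $t$. Then $s_{t+1}$ is revealed, and production takes place according to $\Omega(s_{t+1})$. Advance information is accommodated by including it in the state (Sect. 3.4).

Suppose that output $\xi(s')\in\mathbf R^n_+$ is to be delivered if tomorrow's state is $s'$. The least input which guarantees this in state $s$ is $(F\xi)(s)$, where
$$(F\xi)(s)=\max_{s':\,s\to s'}A(s')\xi(s').$$
Define
$$\rho=\inf\{\lambda>0: F\xi\le\lambda\xi\text{ for some }\xi\gg0\}.\tag{1}$$
We call the technology *productive in the worst case* if $\rho<1$. Equivalently, the linear inequalities
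$$A(s')\xi(s')\ll\xi(s)\quad\text{for all }s\to s'$$
have a strictly positive solution. With a single state this is the usual productivity assumption. The following fact is standard in nonlinear Perron–Frobenius theory (see Nussbaum, 1986).

**Lemma 1:** There is a nonzero $\xi\ge0$ with $F\xi=\rho\xi$.

### 2.2 Programs

A *history* of date $t$ is a sequence $h=(s_0,\dots,s_t)$ of positive probability $P(h)$, given $s_0$. Its last state is $s(h)$, and $hs'$ is its extension by $s'$. Variables dated $t$ are functions of the history of date $t$. We write $y(t)$ or $y(h)$ as convenient, and $E_t$ for conditional expectation.

A *program* from $(\tilde y,s_0)$ is a sequence $\langle x(t),y(t),c(t)\rangle$ such that, on every history,
$$y(0)=\tilde y,\qquad (x(t),y(t+1))\in\Omega(s_{t+1}),\qquad c(t)=y(t)-x(t)\ge0 .$$
It is *interior* if $c(t)\gg0$ on every history. An interior program exists from any $\tilde y\gg0$: always consume half the stock and produce a small positive multiple of $e$.

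A *production plan* in state $s$ is a pair $(x,(y_{s'}))$ with $(x,y_{s'})\in\Omega(s')$ whenever $s\to s'$.

Put $\beta=1/\min_{i,s}b_i(s)$. Then $\|y(t)\|\le\beta$ for $t\ge1$. Let $B$ be the maximum of $|u(c)|$ over $\|c\|\le\max\{\beta,\|\tilde y\|\}$. The programs from given initial data form a convex set which is compact in the product topology. If $\delta<1$, welfare $U=E\sum_t\delta^tu(c(t))$ is continuous on this set.

### 2.3 Optimal and Competitive Programs

A program is *optimal* if every program $\langle x'(t),y'(t),c'(t)\rangle$ from the same initial data satisfies
$$\limsup_{T\to\infty}E\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le0 .$$
When $\delta<1$, this says that it maximizes $U$.

A program is *competitive* if there are prices $p(t)\in\mathbf R^n_+$ such that, at every history $h$ of every date $t$,
$$\delta^tu(c(t))-p(t)c(t)\ge\delta^tu(c)-p(t)c\quad\text{for all }c\ge0,\tag{2}$$
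$$w(t)\ge\sum_{s'}\pi(s_t,s')\,p(hs')y_{s'}-p(t)x\quad\text{for all production plans }(x,(y_{s'})),\tag{3}$$
where
$$w(t)=E_t[p(t+1)y(t+1)]-p(t)x(t).$$
Thus $w(t)$ is maximal expected profit, which we read as the present-value wage. Taking $c=0$ in (2), and the null plan in (3), gives
$$p(t)c(t)\le B\delta^t,\qquad w(t)\ge0.\tag{4}$$

We record the familiar value-loss inequality (see Gale, 1967).

**Lemma 2:** Let $\langle x(t),y(t),c(t)\rangle$ be competitive, and let $\langle x'(t),y'(t),c'(t)\rangle$ be a program from the same initial data. Let $d(t)\ge0$ be the excess of the left side of (2) over the right side at $c=c'(t)$. Then
$$E\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le E\,p(T)[x(T)-x'(T)]-\sum_{t=0}^TE\,d(t).\tag{5}$$

A program is *finitely optimal* if, for each $T$, it maximizes $E\sum_{t\le T}\delta^tu(c(t))$ among programs with the same initial data and the same $x(T)$ on every history.

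**Lemma 3:** Under Assumption 4:

i. Every competitive program is interior.

ii. If $\delta<1$ and a convex set of programs contains an interior program, then every maximizer of $U$ on that set is interior.

iii. Every interior, finitely optimal program is competitive.

## 3 Optimality of Competitive Programs

### 3.1 Wages and Prices under Worst-Case Productivity

Dasgupta and Mitra begin by bounding the current wage, with the help of an Inada condition. A different argument gives an explicit bound on every history, without that condition.

**Proposition 1:** Suppose $\rho<1$. There is an integer $N$, depending only on the technology, such that every competitive program satisfies
$$w(t)\le2NB\delta^t\quad\text{on every history}.\tag{6}$$
If $\delta<1$, then $E\|p(t)\|\to0$. If $\delta=1$, then $\sup_tE\|p(t)\|^r<\infty$ for some $r>1$.

The idea is to strip out of the program all consumption for $N$ periods, keeping only the production needed to deliver $y(t+N)$. If $N$ is large, the stripped program employs at most half the labor force in its first period, so it forgoes at least half of $w(t)$ in profit. Yet all it has given up is $N$ periods of consumption, worth at most $NB\delta^t$.

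### 3.2 The Discounted Case

**Theorem 1:** If $\delta<1$ and $\rho<1$, then every competitive program, from any initial data, is optimal.

The converse holds in a strong form.

**Theorem 2:** Suppose $\delta<1$, $\rho\ge1$, and Assumption 4 holds. Fix any $s_0$ and any $\tilde y\gg0$, and let $U^*$ be the optimal welfare. There is $U_*<U^*$ such that every number in $(U_*,U^*]$ is the welfare of a competitive program from $(\tilde y,s_0)$.

Suppose the economy resolves to keep a reserve in the proportions $\xi$ of Lemma 1, shrinking by the factor $1/\rho$ each period. The reserve needed today is exactly what guarantees tomorrow's reserve in all states. Each date's requirement is therefore implied by the next one, and no rearrangement over finitely many periods can release it. Since $\rho\ge1$, the reserve never outgrows the labor supply. So the best program which respects the resolution is competitive, though the resolution serves no purpose.

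*Example 1:* Let $n=1$, $b=1$, $\tilde y=1$ and $u(c)=2\sqrt c$, with any $\delta\in(0,1]$. Independently over time, $A=1$ (the bad state) with probability $\varepsilon\in(0,1)$, and $A=1/2$ otherwise. Then $\rho=1$. For any $\eta\in[1/2,1)$ set
$$x(t)=\eta+\delta^2\varepsilon^2\,(y(t)-\eta),$$
with $y(t+1)=x(t)$ in the bad state and $y(t+1)=1$ in the good state. If $\ell(t)$ is the length of the current run of bad states since date 1, then
$$c(t)=(1-\eta)(1-\delta^2\varepsilon^2)(\delta\varepsilon)^{2\ell(t)}.$$
The prices $p(t)=\delta^t/\sqrt{c(t)}$ satisfy (2). Tomorrow's price in the bad state is $p(t)/\varepsilon$, so every input in $[1/2,1]$ maximizes expected profit, and (3) holds.

All these programs are therefore competitive, although consumption on every history is proportional to $1-\eta$. However rare the bad state, competitive consumption can be uniformly as close to zero as we like.

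For $\delta<1$, moreover, $p(t)y(t)\to0$ almost surely, because $\ell(t)=O(\log t)$ almost surely. Only the expected value of the stock fails to vanish, as in the bursting bubbles of Blanchard (1979).

### 3.3 The Undiscounted Case

**Theorem 3:** If $\delta=1$, $\rho<1$, and Assumption 5 holds, then every competitive program, from any initial data, is optimal.

The proof uses no golden rule. A rival program either accumulates an infinite value loss, or its consumption approaches that of the competitive program in probability. In the second case it must hold almost the same useful inputs, because consumption in the near future essentially determines them. The moment bound in Proposition 1 keeps the remaining rare events from mattering.

Example 1 shows that $\rho<1$ cannot be weakened to $\rho\le1$ in Theorem 3. We do not claim a general converse for $\delta=1$. Competitive programs may then fail to exist, as in Gale's (1967) cake-eating problem.

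### 3.4 The Amount of Foresight Required

Let $\sigma_0,\sigma_1,\dots$ be independent and identically distributed on a finite set, each value having positive probability. Output at date $t$ is produced with coefficients $A_{\sigma_t}\ge0$ and $b_{\sigma_t}\gg0$.

The economy has *foresight $k\ge0$* if $\sigma_t,\dots,\sigma_{t+k}$ are known at date $t$. This is our model with $s_t=(\sigma_t,\dots,\sigma_{t+k})$ and $A(s_t)=A_{\sigma_t}$. Write $\rho_k$ for the corresponding value of (1). The joint spectral radius is
$$\hat\rho=\lim_{t\to\infty}\ \max_{\sigma_1,\dots,\sigma_t}\|A_{\sigma_1}\cdots A_{\sigma_t}\|^{1/t}.$$

**Theorem 4:** Suppose $\delta<1$ and Assumption 4 holds. With foresight $k$, all competitive programs are optimal if and only if $\rho_k<1$. Moreover,
$$\hat\rho\le\rho_{k+1}\le\rho_k\le n^{1/(k+1)}\hat\rho .\tag{7}$$
Hence some finite foresight makes all competitive programs optimal if and only if $\hat\rho<1$, and foresight $k$ does so whenever $n\hat\rho^{\,k+1}<1$.

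Up to transposition and reversal of words, $\rho_k$ is the spectral radius of the depth-$k$ operator of Gaubert and Stott (2020). They prove (7) for positively irreducible families, extending a bound of Blondel and Nesterov (2005). For completeness the appendix proves (7) in general, following their construction. The content of Theorem 4 is that each of these approximations is the exact threshold for an economy with a particular amount of foresight.

*Example 2:* Let $0<\alpha<1$, and let the shocks be $0,1,\dots,n$. Under shock $0$ each good is made from itself: $A_0=\alpha I$. Under shock $i\ge1$ every good is made from good $i$: the $i$-th row of $A_i$ is $\alpha e$, and its other rows are zero.

All column sums equal $\alpha$. So along *every* sequence of shocks, input requirements shrink by the factor $\alpha$ per period, and $\hat\rho=\alpha$. Nevertheless, as the appendix shows,
$$\rho_k=n^{1/(k+1)}\alpha .$$
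When the next $k$ shocks are all $0$, nobody knows which good will be needed afterwards, and all $n$ must be carried.

Under the hypotheses of Theorem 4, all competitive programs are therefore optimal if and only if $n\alpha^{k+1}<1$. With two goods and $\alpha=0.95$, thirteen periods of notice are enough and twelve are not.

*Remark 1:* If $\hat\rho<1$ and the entire sequence of shocks is known at date 0, then the conclusions of Theorems 1 and 3 hold for every sequence, under their hypotheses on $u$ and $\delta$. The proofs apply with the date as the state and with a suitable multiple of
$$\xi(t)=\sum_{j\ge0}\lambda^{-j}A_{\sigma_{t+1}}\cdots A_{\sigma_{t+j}}e,\qquad \hat\rho<\lambda<1,$$
which is bounded above and away from zero. The failure in Example 2 is thus due entirely to the timing of information.

### 3.5 Time-Invariant Policies

The programs of Theorem 2 may depend on calendar time. One might hope to exclude them by insisting on a well-behaved decision rule.

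A *policy* assigns to each $y\gg0$ and $s\in S$ a consumption $c(y,s)$, with $0\le c(y,s)\le y$, and outputs $y_{s'}(y,s)\gg0$ which form a production plan with the input $y-c(y,s)$. It is *continuous* if $c(\cdot,s)$ is continuous for each $s$. It is *competitive* (respectively *optimal*) if every program it generates from a strictly positive stock is competitive (respectively optimal).

**Theorem 5:** Suppose $\delta<1$ and Assumptions 4 and 5 hold.

i. If $\rho>1$, there are infinitely many continuous competitive policies which are not optimal.

ii. If $\rho\le1$ and all entries of all the matrices $A(s)$ are positive, every continuous competitive policy is optimal.

For part i we let the planner fear very small stocks, by attaching a penalty to them. If $\rho>1$, some run of shocks forces the stock of some good toward zero at a geometric rate. A sufficiently steep penalty then has an infinite expected sum under every program. We truncate the penalty, scale it down so that its least expected sum stays fixed, and let the truncation recede. In the limit the penalty has vanished at every positive stock, so the competitive conditions are restored, but the fear remains in the value function. The normalization resembles Patterson's (1976) construction of measures at infinity.

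Part ii adapts the use of continuity in Mitra and Roy (2017). For positive matrices the two thresholds thus differ only at $\rho=1$. There, non-optimal competitive programs exist, but none is generated by a continuous competitive policy.

## 4 Conclusion

The redundancy of the transversality condition in the Leontief model depends on information as well as on technology. In the discounted model with Markov shocks and Assumption 4, it holds exactly when positive stocks can be reproduced with a surplus against every contingency still open. Productivity on average is not enough, and neither is productivity along every history.

We have not treated infinite state spaces, the converse of Theorem 3, or continuous policies when $\rho=1$ and some input coefficients are zero.

## Appendix

For a nonnegative vector $z$ dated $t+1$, define the vector $Gz$ dated $t$ by
$$(Gz)(h)=\max_{s':\,s(h)\to s'}A(s')z(hs').$$
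The map $G$ is monotone, subadditive and positively homogeneous, and $G[\xi(s_{t+1})]=(F\xi)(s_t)$. Along any program, if $0\le z\le y(t+1)$, then $(Gz,z)$ is a production plan and $Gz\le x(t)$.

*Proof of Lemma 1:* For $\varepsilon>0$, let $F_\varepsilon\xi$ be $F\xi$ with $\varepsilon$ added to every coordinate. By Brouwer's theorem, $\xi\mapsto F_\varepsilon\xi/\|F_\varepsilon\xi\|$ has a fixed point $\xi_\varepsilon\gg0$ in the unit simplex. Its eigenvalue $\|F_\varepsilon\xi_\varepsilon\|$ is at least $\rho$, by (1). Letting $\varepsilon\to0$ along a subsequence gives a nonzero $\xi\ge0$ with $F\xi=\lambda\xi$ and $\lambda\ge\rho$.

Now let $\zeta\gg0$ satisfy $F\zeta\le\mu\zeta$, and let $a>0$ be least with $\xi\le a\zeta$. Then $\lambda\xi\le a\mu\zeta$, so $\lambda\le\mu$. Hence $\lambda=\rho$. □

*Proof of Lemma 2:* By definition, $\delta^t[u(c'(t))-u(c(t))]=p(t)[c'(t)-c(t)]-d(t)$. Since $y'(0)=y(0)$, the sum of $p(t)[c'(t)-c(t)]$ over $t\le T$ equals $p(T)[x(T)-x'(T)]$ plus
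$$\sum_{t<T}\big\{[p(t+1)y'(t+1)-p(t)x'(t)]-[p(t+1)y(t+1)-p(t)x(t)]\big\}.$$
Each term in braces has nonpositive expectation, by (3). □

*Proof of Lemma 3:* (i) By (2), $p(t)/\delta^t$ is a supergradient of $u$ at $c(t)$. Assumption 4 excludes this if $c(t)$ has a zero coordinate.

(ii) Suppose a maximizer has a zero coordinate in $c(h)$. Mix it with the interior program, giving the latter weight $\varepsilon$. Since $u$ is concave and nonnegative, the other histories together lose at most $\varepsilon B/(1-\delta)$. The gain at $h$, divided by $\varepsilon$, tends to infinity. This is a contradiction.

(iii) Fix $T$, and hold $y(0)$ and $x(T)$ at their given values. Maximize $E\sum_{t\le T}\delta^tu(c(t))$ over consumptions at dates $t\le T$ and production plans at dates $t<T$, subject to $c(h)+x(h)\le y(h)$. Since $u$ is nondecreasing, the given program solves this problem. Halving its consumption verifies Slater's condition, so there are Kuhn–Tucker multipliers $P(h)p^T(h)\ge0$.

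The Lagrangian separates over consumptions and production plans. Hence $p^T$ satisfies (2) for $t\le T$ and (3) for $t<T$. By (2), $p^T(h)c(h)\le B$. As $c(h)\gg0$, the vectors $p^T(h)$ are bounded in $T$ for each $h$. A diagonal subsequence converges to prices satisfying (2) and (3) at all histories. □

*Proof of Proposition 1:* Choose $\lambda\in(\rho,1)$ and $\xi\gg0$ with $F\xi\le\lambda\xi$ and $b(s)\xi(s)\le1$ for all $s$. Choose $C$ with $\beta e\le C\xi(s)$ for all $s$, and $N\ge2$ with $C\lambda^{N-1}\le1/2$.

Fix $t$. Put $z(t+N)=y(t+N)$, and $z(\tau)=Gz(\tau+1)$ for $t\le\tau<t+N$. By backward induction, for these $\tau$,
$$z(\tau)\le x(\tau),\qquad z(\tau)\le C\lambda^{t+N-\tau}\xi(s_\tau).$$
Let $m(\tau)=E_\tau[p(\tau+1)z(\tau+1)]-p(\tau)z(\tau)$. Then $m(\tau)\le w(\tau)$ by (3).

Since $b(s_{t+1})z(t+1)\le1/2$, the pair $(z(t)+x(t)/2,\ z(t+1)+y(t+1)/2)$ is a production plan. So (3) gives $m(t)\le w(t)/2$. Telescoping and using (4),
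$$\frac{w(t)}2\le E_t\sum_{\tau=t}^{t+N-1}[w(\tau)-m(\tau)]=p(t)[z(t)-x(t)]+E_t\sum_{\tau=t+1}^{t+N-1}p(\tau)c(\tau)\le NB\delta^t .$$
This is (6).

Put $K(t)=p(t)\xi(s_t)$, which lies between fixed positive multiples of $\|p(t)\|$. Since $(\lambda\xi(s_t),\xi(s_{t+1}))$ is a production plan, (3) and (6) give
$$E_tK(t+1)\le\lambda K(t)+2NB\delta^t.\tag{8}$$
If $\delta<1$, it follows that $EK(t)\to0$.

Now let $\delta=1$. We have $K(t+1)\le E_tK(t+1)/\pi_0$, so for $r>1$,
$$E_t[K(t+1)^r]\le\pi_0^{1-r}[E_tK(t+1)]^r.$$
By (8) and Minkowski's inequality, the $L^r$ norms satisfy
$$\|K(t+1)\|_r\le\pi_0^{(1-r)/r}\big(\lambda\|K(t)\|_r+2NB\big).$$
For $r$ close to 1 we have $\pi_0^{(1-r)/r}\lambda<1$, and the norms are bounded. □

*Proof of Theorem 1:* For $T\ge1$ the right side of (5) is at most $\beta E\|p(T)\|$. This tends to zero by Proposition 1. □

*Proof of Theorem 2:* Take $\xi$ from Lemma 1, scaled so that $\max_sb(s)\xi(s)=1$, and let $s^*$ attain the maximum. By irreducibility there is a history $h^*$ of some date $\tau\ge1$ which ends in $s^*$.

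For $\eta\ge0$, let $\mathcal P(\eta)$ be the set of programs from $(\tilde y,s_0)$ such that
$$x(h)\ge\eta\rho^{-j}\xi(s(h))\quad\text{for every }j\ge0\text{ and every extension }h\text{ of }h^*\text{ of date }\tau+j.\tag{9}$$
These sets are compact and convex, and they decrease with $\eta$.

*Step 1: the largest reserve.* Suppose some program has $y(h^*)\ge\eta\xi(s^*)$. The labor constraint gives $\eta\le1$. Set $x(h^*)=\eta\xi(s^*)$, and set $x(h)=y(h)=\eta\rho^{-j}\xi(s(h))$ on the proper extensions of $h^*$. This is feasible because $F\xi=\rho\xi$ and $\rho\ge1$. So $\mathcal P(\eta)$ is nonempty.

Consequently there is a largest $\bar\eta$ with $\mathcal P(\bar\eta)$ nonempty, and $0<\bar\eta\le1$. No program in $\mathcal P(\bar\eta)$ has $c(h^*)\gg0$, for then $y(h^*)\ge\eta\xi(s^*)$ would hold for some $\eta>\bar\eta$.

*Step 2: constrained optima are competitive.* Let $0\le\eta<\bar\eta$. Mixing a member of $\mathcal P(\bar\eta)$ with an interior program gives an interior member of $\mathcal P(\eta)$. By Lemma 3.ii, any maximizer of $U$ on $\mathcal P(\eta)$ is interior.

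It is also finitely optimal. To see this, take any program with the same $x(T)$, and let it follow the maximizer after date $T$. The resulting program $\langle x'(t),y'(t),c'(t)\rangle$ satisfies (9) at dates $t\ge T$. If (9) holds at all successors of an extension $h$ of date $\tau+j$, then
$$x'(h)\ge\max_{s'}A(s')x'(hs')\ge\eta\rho^{-j-1}(F\xi)(s(h))=\eta\rho^{-j}\xi(s(h)).$$
By backward induction this program lies in $\mathcal P(\eta)$, so it does no better than the maximizer. By Lemma 3.iii, the maximizer is competitive.

*Step 3: welfare.* Let $W(\eta)$ be the maximum of $U$ on $\mathcal P(\eta)$. On $[0,\bar\eta]$ the function $W$ is concave, and it is upper semicontinuous by compactness. Hence it is continuous.

We have $W(0)=U^*$. Also $W(\bar\eta)<U^*$, because optimal programs are interior and no member of $\mathcal P(\bar\eta)$ is. Take $U_*=W(\bar\eta)$ and apply the intermediate value theorem. □

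*Proof of Theorem 3:* Retain $\lambda$, $\xi$, $C$ and $K$ from the proof of Proposition 1, and consider a rival program as in Lemma 2. Since $E\,p(T)x(T)$ is bounded, (5) gives the desired inequality if $\sum_tE\,d(t)=\infty$. So assume that the sum is finite.

Applying (2) at the midpoint of $c(t)$ and $c'(t)$ gives
$$d(t)\ge2u\big(\tfrac12c(t)+\tfrac12c'(t)\big)-u(c(t))-u(c'(t)).$$
By strict concavity and compactness, $c'(t)-c(t)\to0$ in probability.

Fix an integer $M\ge2$ and $\eta>0$. Let $H_T$ be the set of histories of date $T$ such that, on every continuation,
$$c(\tau)\le c'(\tau)+\eta\xi(s_\tau)\quad\text{for }T<\tau<T+M.$$
Each continuation has conditional probability at least $\pi_0^M$. Hence the complement of $H_T$ has probability tending to zero.

Put $z(T+M)=y(T+M)$. For $\tau=T+M-1,\dots,T$, define
$$v(\tau)=Gz(\tau+1),\qquad z(\tau)=c(\tau)+v(\tau).$$
By induction $z(\tau)\le y(\tau)$, so each $(v(\tau),z(\tau+1))$ is a production plan. These plans deliver the same intermediate consumption and the same final output as the competitive program. Summing (3) over $T\le\tau<T+M$ and taking $E_T$, the common terms cancel, leaving
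$$p(T)x(T)\le p(T)v(T).$$

On $H_T$, start from $v(T+M-1)\le C\lambda\xi(s_{T+M-1})$ and work backward, using $Gy'(\tau+1)\le x'(\tau)$ and the subadditivity of $G$. This gives
$$v(T)\le x'(T)+(C\lambda^M+M\eta)\,\xi(s_T).$$
Off $H_T$, we have $p(T)x(T)\le CK(T)$ for $T\ge1$. The expected contribution of this event tends to zero, by Hölder's inequality and Proposition 1. Therefore
$$\limsup_TE\,p(T)[x(T)-x'(T)]\le(C\lambda^M+M\eta)\sup_tEK(t).$$
Let $\eta\to0$, then $M\to\infty$, and apply (5). □

*Proof of Theorem 4:* The chain $(\sigma_t,\dots,\sigma_{t+k})$ is irreducible, so the first assertion follows from Theorems 1 and 2. It remains to prove (7).

If $\xi\gg0$ and $F\xi\le\lambda\xi$, then along every history
$$A_{\sigma_1}\cdots A_{\sigma_t}\,\xi(s_t)\le\lambda^t\xi(s_0).\tag{10}$$
Hence $\hat\rho\le\rho_k$. The same $\xi$ serves for foresight $k+1$ if the last coordinate of the state is ignored, so $\rho_{k+1}\le\rho_k$.

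Let $\mu>\hat\rho$. Let $\zeta$ be the coordinatewise supremum of $\mu^{-t}Qe$ over all $t\ge0$ and all products $Q$ of $t$ input matrices. It is finite, and $\zeta\ge e$. If $R$ is a product of $k+1$ input matrices, then $R_{ij}(Qe)_j\le(RQe)_i$, so $R_{ij}\zeta_j\le\mu^{k+1}\zeta_i$. Thus $R\zeta\le\lambda^{k+1}\zeta$, where $\lambda=n^{1/(k+1)}\mu$.

Define
$$\xi(\sigma_0,\dots,\sigma_k)=\sum_{j=0}^k\lambda^{-j}A_{\sigma_1}\cdots A_{\sigma_j}\zeta\gg0,$$
the term for $j=0$ being $\zeta$. Then
$$A_{\sigma_1}\xi(\sigma_1,\dots,\sigma_{k+1})=\lambda\big[\xi(\sigma_0,\dots,\sigma_k)-\zeta+\lambda^{-k-1}A_{\sigma_1}\cdots A_{\sigma_{k+1}}\zeta\big]\le\lambda\xi(\sigma_0,\dots,\sigma_k).$$
So $\rho_k\le\lambda$. Let $\mu\downarrow\hat\rho$. □

*Verification of Example 2:* By (7), it suffices to show $\rho_k\ge n^{1/(k+1)}\alpha$. Let $\xi\gg0$ and $F\xi\le\lambda\xi$. Put $m=\min_\sigma\|\xi(\sigma,0,\dots,0)\|>0$.

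For any $i\ge1$, the chain can move from $(\sigma,0,\dots,0)$ to $(i,0,\dots,0)$ in $k+1$ steps, with matrix product $\alpha^kA_i$. By (10), $\lambda^{k+1}\xi_i(\sigma,0,\dots,0)\ge\alpha^{k+1}m$. Summing over $i$ and minimizing over $\sigma$ gives $\lambda^{k+1}\ge n\alpha^{k+1}$. □

*Proof of Theorem 5.i:* Write $\psi(y)=\min_iy_i$. Fix $y^\circ=\kappa e$ with $0<\kappa\le1$ and $b(s)y^\circ\le1$ for all $s$. Let $V^*(y,s)$ denote optimal welfare. Choose $\gamma>0$ with $\delta\pi_0\rho^\gamma>1$.

*Step 1: penalties.* For integers $m\ge1$ define
$$g_m(z)=\begin{cases}z^{-\gamma},& z\ge1/m,\\ m^\gamma(1+\gamma-\gamma mz),&0\le z\le1/m.\end{cases}$$
This function is bounded, positive, convex and decreasing, and $z^\gamma g_m(z)$ is nondecreasing. Hence $g_m(z)\le z^{-\gamma}$, and $g_m(az)\le a^{-\gamma}g_m(z)$ for $0<a\le1$.

The penalty of a program is $D_m=E\sum_{t\ge0}\delta^tg_m(\psi(y(t)))$, a convex function of the program. Let $J_m$ be the largest, over $s$, of the minimal penalty from $(y^\circ,s)$. We claim that $J_m\to\infty$.

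Scale the vector $\xi$ of Lemma 1 so that its largest coordinate is 1, and let this coordinate belong to $\xi(s^\circ)$. Consider any program from $(y^\circ,s^\circ)$. If $\psi(y(t))\ge a$ on all histories of date $t$, then $y(t)\ge a\xi(s_t)$. Applying $G$ repeatedly gives $y^\circ\ge a\rho^t\xi(s^\circ)$, so $a\le\rho^{-t}$.

Thus $\psi(y(t))\le\rho^{-t}$ on some history of date $t$, and that history has probability at least $\pi_0^t$. It follows that $J_m\ge(\delta\pi_0)^tg_m(\rho^{-t})$. So $\liminf_mJ_m\ge(\delta\pi_0\rho^\gamma)^t$ for every $t$, which proves the claim.

*Step 2: a limiting value function.* Fix $L>0$. For $y\ge0$, let $V_m(y,s)$ be the maximum of $U-(L/J_m)D_m$ over programs from $(y,s)$. It is concave and nondecreasing in $y$.

If $y\ge ay^\circ$ with $0<a\le1$, scale a penalty-minimizing program from $(y^\circ,s)$ by $a$, and consume the excess stock at once. This shows that
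$$-La^{-\gamma}\le V_m(y,s)\le V^*(y,s).$$
Concave functions which are pointwise bounded on an open convex set have a pointwise convergent subsequence (Rockafellar, 1970, Theorem 10.9). So, along a subsequence, $V_m$ converges on $\{y\gg0\}\times S$ to a finite, concave, nondecreasing function $V$. By the definition of $J_m$,
$$\min_sV(y^\circ,s)\le\max_sV^*(y^\circ,s)-L.\tag{11}$$

Extend $V$ to all $y\ge0$ by $V(y,s)=\inf_{\varepsilon>0}V(y+\varepsilon e,s)$, allowing the value $-\infty$. The extension is concave and upper semicontinuous. By monotonicity, $\limsup_m V_m(y_m,s)\le V(y,s)$ whenever $y_m\to y$.

A *choice* at $(y,s)$ is a consumption $0\le c\le y$ together with a production plan with input $y-c$. Its *value* is $u(c)+\delta\sum_{s'}\pi(s,s')V(y_{s'},s')$. By the principle of optimality, $V_m(y,s)+(L/J_m)g_m(\psi(y))$ is the maximum of the same expression with $V_m$ in place of $V$. The added term tends to zero if $y\gg0$. We obtain two facts.

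(a) *At every $(y,s)$ with $y\ge0$, some choice has value at least $V(y,s)$.* For $y\gg0$, take a limit point of maximizers for $V_m$. For other $y$, take a limit point of such choices at $y+\varepsilon e$ as $\varepsilon\downarrow0$.

(b) *Every program from $(y,s)$ with $y\gg0$ satisfies, for all $T$,*
$$V(y,s)\ge E\Big[\sum_{t=0}^T\delta^tu(c(t))+\delta^{T+1}V(y(T+1),s_{T+1})\Big].\tag{12}$$
For interior programs, pass to the limit in the one-period inequality for $V_m$, and iterate. For any other program, mix it with an interior program, use concavity, and let the weight of the latter tend to zero.

*Step 3: the policy.* Call a choice at $y\gg0$ *best* if its value equals $V(y,s)$. Best choices exist, by (a) and (b). Their consumption $c(y,s)$ is unique, by Assumption 5. Since $V$ is continuous on $\{y\gg0\}$ and upper semicontinuous on $\{y\ge0\}$, a limit of best choices at points tending to $y\gg0$ is best at $y$. Hence $c(\cdot,s)$ is continuous.

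Continue a best choice for one more period, using choices given by (a). This attains equality in (12) for $T=1$. All terms are then finite, so the mixing argument of Lemma 3.ii applies to the right side of (12). It gives $c(0)\gg0$, and $c(1)\gg0$ in every state. In particular, best choices have strictly positive outputs.

Selecting one best choice at each $(y,s)$ therefore defines a continuous policy. Its programs are interior, and attain equality in (12) for every $T$. They are finitely optimal, because a rival with the same $x(T)$ can produce the same $y(T+1)$. By Lemma 3.iii, the policy is competitive.

*Step 4: non-optimality.* Let $\mu=\min_{i,s}c_i(y^\circ,s)>0$. Fix $s$, write $c=c(y^\circ,s)$, and let $q\ge0$ be a supergradient of $V(\cdot,s)$ at $y^\circ$. Halving consumption in a best choice gives a choice at $y^\circ-c/2\gg0$. Hence
$$V(y^\circ,s)-qc/2\ge V(y^\circ-c/2,s)\ge V(y^\circ,s)-u(y^\circ),$$
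so $\|q\|\le2u(y^\circ)/\mu$.

Choose $\theta>0$, independent of $L$, such that $y^\circ+\theta e\ge A(s')y^\circ$ for all $s'$. From the stock $y^\circ+\theta e$ one can produce $y^\circ$ in every state. Therefore
$$V(y^\circ,s)+2\theta u(y^\circ)/\mu\ge V(y^\circ+\theta e,s)\ge\delta\min_{s'}V(y^\circ,s').$$
Minimizing over $s$ and using (11),
$$L\le\max_sV^*(y^\circ,s)+\frac{2\theta u(y^\circ)}{(1-\delta)\mu}.$$
Thus $\mu\to0$ as $L\to\infty$.

The optimal initial consumption from each $(y^\circ,s)$ is unique and strictly positive. So the policies constructed are non-optimal for all large $L$, and infinitely many of them are distinct. □

*Proof of Theorem 5.ii:* By Theorem 1 we may assume $\rho=1$. Take $\xi$ from Lemma 1. If $\xi(s')\ne0$ and $s\to s'$, then $\xi(s)\gg0$, because $A(s')$ is strictly positive. Irreducibility gives $\xi\gg0$.

Let $\langle x(t),y(t),c(t)\rangle$ be generated by a continuous competitive policy from $\tilde y\gg0$. Scale $\xi$ so that $\xi(s_0)\le\tilde y$ and $b(s)\xi(s)\le1$ for all $s$. There is then a program with input $\xi(s_t)$ at every date. Mix it, with weight $\varepsilon$, into an arbitrary rival program. The mixture has inputs $x'(t)\ge\varepsilon\xi(s_t)$.

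Let $a_0>0$ be the smallest input coefficient. Then $a_0\|y(T+1)\|\le\psi(y(T))$. So there is a constant $C'$ with $Gy(T+1)\le C'\psi(y(T))\xi(s_T)$. Applying (3) to the plan $(Gy(T+1),y(T+1))$ gives
$$p(T)x(T)\le C'\psi(y(T))\,p(T)\xi(s_T).$$

Let $T\ge1$. If $C'\psi(y(T))\le\varepsilon$, then $p(T)[x(T)-x'(T)]\le0$. Otherwise $y(T)$ lies in the compact set $\{y:\psi(y)\ge\varepsilon/C',\ \|y\|\le\beta\}$. On this set $c(y,s)\ge\mu e$ for some $\mu>0$, by continuity and Lemma 3.i. Then (4) gives $p(T)x(T)\le(\beta/\mu)B\delta^T$.

Letting $T\to\infty$ in (5), the mixture has no higher welfare than the competitive program. Now let $\varepsilon\to0$. □

## References

Blanchard, O. J. (1979): "Speculative Bubbles, Crashes and Rational Expectations." *Economics Letters* 3: 387–389.

Blondel, V. D., and Nesterov, Y. (2005): "Computationally Efficient Approximations of the Joint Spectral Radius." *SIAM Journal on Matrix Analysis and Applications* 27: 256–272.

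Dasgupta, S., and Mitra, T. (1999a): "Infinite-Horizon Competitive Programs Are Optimal." *Journal of Economics* 69: 217–238.

— (1999b): "Optimal and Competitive Programs in Reachable Multi Sector Models." *Economic Theory* 14: 565–582.

Gale, D. (1967): "On Optimal Development in a Multi-Sector Economy." *Review of Economic Studies* 34: 1–18.

Gaubert, S., and Stott, N. (2020): "A Convergent Hierarchy of Non-linear Eigenproblems to Compute the Joint Spectral Radius of Nonnegative Matrices." *Mathematical Control and Related Fields* 10: 573–590. arXiv:1805.03284.

Malinvaud, E. (1953): "Capital Accumulation and Efficient Allocation of Resources." *Econometrica* 21: 233–268.

Mitra, T., and Roy, S. (2017): "Optimality of Ramsey–Euler Policy in the Stochastic Growth Model." *Journal of Economic Theory* 172: 1–25.

— (2020): "Propensity to Consume and the Optimality of Ramsey–Euler Policies." Working Paper, Department of Economics, Southern Methodist University.

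Nussbaum, R. D. (1986): "Convexity and Log Convexity for the Spectral Radius." *Linear Algebra and Its Applications* 73: 59–122.

Patterson, S. J. (1976): "The Limit Set of a Fuchsian Group." *Acta Mathematica* 136: 241–273.

Rockafellar, R. T. (1970): *Convex Analysis.* Princeton: Princeton University Press.

Zilcha, I. (1976): "Characterization by Prices of Optimal Programs under Uncertainty." *Journal of Mathematical Economics* 3: 173–183.
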